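# Nested Block Subgradient Projections: Accelerated Rates for All Scalings of the Constraints at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic, parameter-free subgradient projection method for a consistent system $g_1(x)=\dots=g_m(x)=0$, where the $g_i$ are nonnegative convex functions on $\mathbb R^n$. Iteration $k$ uses one value and one subgradient of each $g_i$, and $O(mn\log^4m\,\log(mk))$ further operations. A single run reduces all proximity functions $\sum_i\psi_i(g_i(x))$ at once, where the $\psi_i$ are convex, nonnegative and zero at the origin. Each is reduced at a rate set by its smoothness, from $k^{-1/2}$ for Lipschitz terms to $k^{-2}$ for terms with Lipschitz gradients. Smoothness is measured by the sum of the directional moduli of the terms, which can exceed the modulus of their sum. Among linear-span methods, these rates are optimal up to a factor $O(\log m)$. The rates, and convergence of the iterates, persist under arbitrary summable perturbations, so the method can be superiorized. We also show that the block accelerated cyclic subgradient method, with equal blocks and fixed relaxation, can need order $\sqrt m$ sweeps to halve the error on well-conditioned problems, whatever the block size.

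**Keywords.** Convex feasibility problem; Subgradient projections; Block-iterative methods; Acceleration; Superiorization.

## 1. INTRODUCTION

Let $g_1,\dots,g_m:\mathbb R^n\to[0,\infty)$, $m\ge2$, be convex functions with nonempty zero sets $C_i$, and put $C=\bigcap_iC_i$. The convex feasibility problem asks for a point of $C$, that is, a solution of

$$g_i(x)=0,\qquad i=1,\dots,m.\tag{1.1}$$

It is a basic model in tomography and signal processing [4]. We access each $g_i$ only through values and subgradients.

The description (1.1) of $C$ is far from unique: a function can be multiplied by a constant, squared, or listed many times. Accordingly, we call

$$f(x)=\sum_{i=1}^m f_i(x),\qquad f_i=\psi_i\circ g_i,\tag{1.2}$$

a *proximity function* whenever each $\psi_i:[0,\infty)\to[0,\infty)$ is convex and $\psi_i(0)=0$. The choice $\psi_i=0$ is allowed. These functions can differ greatly in conditioning, and the best one is normally unknown.

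Existing methods respond to this in different ways. Successive projections [10] and cyclic subgradient projections [7] are cheap and ignore constant factors in the $g_i$. The same holds for the accelerated cyclic subgradient projections (ACSP) method [15], which adds a line search after each sweep; see also [6, 9]. However, the known rate bounds for such methods are unaccelerated and deteriorate with $m$ [3], and for successive projections this deterioration really occurs [21]. Abbasi and Nikazad [1] placed a line search after each *block* of constraints. They proved convergence under summable perturbations and observed numerically that blocks help, but gave no rate.

Universal gradient methods [12, 14] attain optimal rates, but only for the proximity function to which they are applied. The accelerated methods of [8, 22] can avoid choosing weights by imposing all $m$ linearized constraints in each step. That step is a quadratic program which, for linear inequalities, contains the original problem. For linear equations, nearly optimal weights can be computed by a randomized algorithm [11]. When every $g_i$ is smooth with a known constant, randomized methods such as [2] give accelerated bounds in expectation that cover all constant weights.

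In this paper we nest the block line search of [1] along a binary tree and combine it with accelerated averaging. The resulting method is deterministic, uses no problem constants, and has iterations of nearly linear cost. Suppose that $C\neq\emptyset$ and that, for some $q\in[1,2]$, a proximity function satisfies

$$\sum_{i=1}^m\sup_y\,[f_i(y+d)+f_i(y-d)-2f_i(y)]\le L\|d\|^q\qquad(d\in\mathbb R^n).\tag{1.3}$$

We prove that the output after $k$ iterations obeys

$$f(z^k)\le \frac{3L\,(8\sqrt h\,R)^q}{k^{3q/2-1}},\qquad h=1+\lceil\log_2m\rceil,\quad R=\operatorname{dist}(x^0,C).\tag{1.4}$$

The sequence $z^k$ does not depend on the $\psi_i$, on $q$ or on $L$. To our knowledge, no earlier method for nonlinear convex systems has this guarantee at nearly linear cost per iteration.

Superiorization [5] inserts summable perturbations $\beta_kv^k$ into a feasibility-seeking method in order to lower an objective such as total variation. For accelerated gradient methods, keeping the rate usually requires decay conditions on the perturbations [19]. Here summability suffices: (1.4) remains true after adding $\sum_k\|\beta_kv^k\|$ to $R$.

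Several ingredients are borrowed. Our lifted space is a tree version of Pierra's product space [18], and the multiplier update follows Spingarn [20]. The averaging comes from accelerated level methods [8, 12]. The dyadic splitting is that of the Rademacher–Menshov inequality, and related logarithmic bounds for the Kaczmarz method appear in [16]. The point of the tree is that it makes the projection onto all linearized constraints cheap (Theorem 2.1), while worsening the smoothness of every proximity function only logarithmically (Proposition 1.1).

### 1.1. Organization

Subsection 1.2 introduces the tree and the measure of smoothness. Section 2 defines the method and proves the main theorem. Section 3 gives applications, a lower bound, and the sharp dependence of block ACSP on its block sizes.

### 1.2. Preliminaries

Start from the root block $I=\{1,\dots,m\}$. Split each block $B$ with $|B|\ge2$ into its first $\lceil|B|/2\rceil$ indices $B'$ and the remainder $B''$. This gives $2m-1$ blocks on $h\le m$ levels, and the blocks on any one level are disjoint. Let $W$ be the Euclidean space of families $w=(w_B)$, with one vector $w_B\in\mathbb R^n$ per block. Define

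$$S_iw=\sum_{B\ni i}w_B,\qquad\text{so that}\quad\|S_iw\|\le\sqrt h\,\|w\|.$$

Let $s_i(y)$ be a subgradient of $g_i$ at $y$. If $g_i(y)>0$, then $s_i(y)\ne0$, and we put

$$H_i(y)=\{x: g_i(y)+\langle s_i(y),x-y\rangle\le0\}.$$

If $g_i(y)=0$, we put $H_i(y)=\mathbb R^n$. In both cases $C_i\subseteq H_i(y)$.

**Definition 1.1.** For a proximity function (1.2), let

$$\omega_i(d)=\sup_y\,[f_i(y+d)+f_i(y-d)-2f_i(y)].$$

A concave nondecreasing function $\Omega:[0,\infty)\to[0,\infty)$ is a *smoothness bound* for $f$ if $\sum_i\omega_i(d)\le\Omega(\|d\|^2)$ for all $d$.

Each $\omega_i$ is convex, even, nonnegative and zero at the origin. Concavity gives

$$t\,\Omega(r)\le\Omega(tr)\qquad(0\le t\le1).\tag{1.5}$$

Condition (1.3) is the case $\Omega(r)=Lr^{q/2}$. For quadratic terms and $q=2$, the best $L$ is exactly $\|\nabla^2f\|$. In general $L$ can exceed the smoothness constant of $f$, because each term has its own supremum over $y$.

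**Lemma 1.1.** *Let $\alpha\in[0,1]$, $y=(1-\alpha)z+\alpha\tilde x$, $x\in H_i(y)$ and $d=\alpha(x-\tilde x)$. Then*

$$f_i((1-\alpha)z+\alpha x)\le(1-\alpha)f_i(z)+[f_i(y+d)+f_i(y-d)-2f_i(y)].$$

*Proof.* We first find an affine function $l\le f_i$ with $l(y)=f_i(y)$ and $l(x)\le0$. If $g_i(y)=0$, take $l=0$. Otherwise let $t\ge0$ be a subgradient of $\psi_i$ at $g_i(y)$, and take $l=f_i(y)+t\langle s_i(y),\cdot-y\rangle$. Since $\psi_i(0)=0$, we have $f_i(y)\le tg_i(y)$, and so $l(x)\le0$.

Now $y+d=(1-\alpha)z+\alpha x$, hence $l(y+d)\le(1-\alpha)f_i(z)$. The bracket equals $(f_i-l)(y+d)+(f_i-l)(y-d)$, which is at least $(f_i-l)(y+d)$. □

**Proposition 1.1.** *If $\Omega$ is a smoothness bound for $f$, then*

$$\sum_{i=1}^m\omega_i(S_iw)\le\Omega(h\|w\|^2)\qquad(w\in W).$$

*Proof.* Take independent uniform signs $\varepsilon_B$. For each level $t$, put $X_t=h\sum_B\varepsilon_Bw_B$, summing over the blocks on that level. For such a block, $\mathbb E[\varepsilon_BX_t]=hw_B$. Since $\omega_i$ is convex and even,

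$$\omega_i(hw_B)\le\mathbb E\,\omega_i(\varepsilon_BX_t)=\mathbb E\,\omega_i(X_t).$$

Each level has at most one block containing $i$. Hence

$$\omega_i(S_iw)\le\frac1h\sum_{B\ni i}\omega_i(hw_B)\le\frac1h\sum_t\mathbb E\,\omega_i(X_t).$$

Summing over $i$ and using the concavity of $\Omega$ gives

$$\sum_i\omega_i(S_iw)\le\frac1h\sum_t\mathbb E\,\Omega(\|X_t\|^2)\le\Omega\Big(\frac1h\sum_t\mathbb E\|X_t\|^2\Big)=\Omega(h\|w\|^2).\qquad□$$

## 2. MAIN RESULTS

The *nested block subgradient projections* (NBSP) method keeps a point $x^k$, its running average $z^k$, a separate average $z_i^k$ for each constraint, and a multiplier $\mu^k\in W$. The perturbations $\beta_kv^k\in\mathbb R^n$ are arbitrary and may depend on earlier iterates.

Choose $x^0$, and set $z^0=z_i^0=x^0$ and $\mu^0=0$. For $k=1,2,\dots$, put $\alpha_k=2/(k+1)$ and perform the following steps.

1. Set $\tilde x^k=x^{k-1}+\beta_kv^k$ and $y_i^k=(1-\alpha_k)z_i^{k-1}+\alpha_k\tilde x^k$. Evaluate $g_i$ and $s_i$ at $y_i^k$.

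2. Let $w_*$ be the point of least norm in
$$P_k=\{w\in W:\ \tilde x^k+S_i(w-\mu^{k-1})\in H_i(y_i^k)\ \text{ for all } i\}.$$
By the procedure below, compute
$$w^k\in P_k\quad\text{with}\quad\|w^k-w_*\|\le\frac{\|w_*\|}{4k^2}.\tag{2.1}$$

3. Set $u^k=w^k-\mu^{k-1}$ and $x^k=\tilde x^k+w_I^k$. Let $\mu^k$ be $w^k$ with its root component replaced by zero.

4. Set
$$z_i^k=(1-\alpha_k)z_i^{k-1}+\alpha_k(\tilde x^k+S_iu^k),\qquad z^k=(1-\alpha_k)z^{k-1}+\alpha_kx^k.$$

The polyhedron $P_k$ is never empty, because $w_{\{i\}}$ occurs only in constraint $i$.

We now describe Step 2. If $g_i(y_i^k)>0$, put

$$a_i=\frac{s_i(y_i^k)}{\|s_i(y_i^k)\|},\qquad c_i=\frac{g_i(y_i^k)}{\|s_i(y_i^k)\|}+\langle a_i,\tilde x^k-S_i\mu^{k-1}-y_i^k\rangle.$$

Otherwise put $a_i=0$ and $c_i=0$. Then $P_k=\{w:Nw+c\le0\}$, where

$$(Nw)_i=\langle a_i,S_iw\rangle,\qquad (N^T\delta)_B=\sum_{i\in B}\delta_ia_i.$$

Write $\langle\delta,\delta'\rangle_*=\langle N^T\delta,N^T\delta'\rangle$, with associated seminorm $\|\cdot\|_*$. The dual of the least-norm problem is to maximize

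$$\Phi(\delta)=\langle c,\delta\rangle-\tfrac12\|\delta\|_*^2\quad\text{over }\delta\in\mathbb R^m_+.$$

By quadratic programming duality, there is a maximizer $\delta^*$, and it satisfies $w_*=-N^T\delta^*$ and $\Phi(\delta^*)=\frac12\|w_*\|^2$.

The recursive procedure $\mathrm{Sweep}(B)$ modifies the current $\delta\ge0$ as follows.

* If $B=\{i\}$, maximize $\Phi$ over $\delta_i\ge0$. Do nothing if $a_i=0$.
* Otherwise, remember the current vector $\delta^\circ$, and call $\mathrm{Sweep}(B')$ and then $\mathrm{Sweep}(B'')$. Replace the resulting $\delta$ by a maximizer of $\Phi$ on the segment $[\delta^\circ,\delta]$.

Each maximization involves a quadratic in one variable and is explicit.

**Theorem 2.1.** *A call of $\mathrm{Sweep}(I)$ costs $O(mnh)$ operations and multiplies $\Phi(\delta^*)-\Phi(\delta)$ by at most $1-1/(1+h^3)$. Consequently, a point satisfying (2.1) can be computed in $O(mnh^4\log(mk))$ operations.*

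*Proof.* Let $\delta$ be the input. Let $d_B$ be the net change made by $\mathrm{Sweep}(B)$, let $\Delta_B$ be the resulting increase of $\Phi$, and put $\Delta=\Delta_I$. The vector $\delta^B$ at the end of that call maximizes $\Phi$ on $[\delta^B-d_B,\delta^B]$. Therefore

$$\Delta_B=\langle\nabla\Phi(\delta^B),d_B\rangle+\tfrac12\|d_B\|_*^2,\tag{2.2}$$

and both terms on the right are nonnegative. Also $\Delta_B\ge\Delta_{B'}+\Delta_{B''}$. Thus, for every family $\mathcal F$ of disjoint blocks,

$$\sum_{B\in\mathcal F}\|d_B\|_*^2\le2\sum_{B\in\mathcal F}\Delta_B\le2\Delta.\tag{2.3}$$

Put $e=\delta^*-\delta$, and let $e_B$ agree with $e$ on $B$ and vanish elsewhere. On blocks contained in $B$, the vector $N^Te_B$ agrees with $N^Te$. On the at most $h-1$ blocks strictly containing $B$, it equals $(N^Te)_B$. On all other blocks it vanishes. Hence

$$\sum_{B\in\mathcal F}\|e_B\|_*^2\le h\|e\|_*^2.\tag{2.4}$$

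Immediately after coordinate $i$ is processed, the current vector is

$$\delta^{\{i\}}=\delta+d_{\{i\}}+\sum_{B:\ i\in B''}d_{B'}.$$

Optimality in that coordinate gives $\partial_i\Phi(\delta^{\{i\}})(\delta_i^*-\delta_i^{\{i\}})\le0$. By (2.2), this implies $\partial_i\Phi(\delta^{\{i\}})e_i\le\Delta_{\{i\}}$. Moreover,

$$\partial_i\Phi(\delta)e_i=\partial_i\Phi(\delta^{\{i\}})e_i+\langle\delta^{\{i\}}-\delta,e_{\{i\}}\rangle_*.$$

Summing over $i$, we obtain

$$\langle\nabla\Phi(\delta),e\rangle\le\Delta+\sum_i\langle d_{\{i\}},e_{\{i\}}\rangle_*+\sum_{|B|\ge2}\langle d_{B'},e_{B''}\rangle_*.$$

Split the last sum into $h-1$ groups according to the level of $B$, and treat the sum over $i$ as one more group. By Cauchy–Schwarz, (2.3) and (2.4), each group is at most $\sqrt{2h\Delta}\,\|e\|_*$. Therefore

$$\Phi(\delta^*)-\Phi(\delta)=\langle\nabla\Phi(\delta),e\rangle-\tfrac12\|e\|_*^2\le\Delta+h\sqrt{2h\Delta}\,\|e\|_*-\tfrac12\|e\|_*^2\le(1+h^3)\Delta.$$

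This is the claimed contraction.

For the cost, keep $N^T\delta$ in memory. A change supported in $B$ affects at most $2|B|+h$ of its components, and these can be computed from the leaves upward. So the maximization at $B$ costs $O((|B|+h)n)$, and the total is $O(mnh)$.

Finally, start from $\delta=0$, make $\lceil2(1+h^3)\ln(8mk^2)\rceil$ calls, and put $w=-N^T\delta$. Since $\frac12\|\delta-\delta^*\|_*^2\le\Phi(\delta^*)-\Phi(\delta)$, we get

$$\|w-w_*\|\le\frac{\|w_*\|}{8mk^2}.$$

Obtain $w^k$ by subtracting $\max\{(Nw+c)_i,0\}\,a_i$ from each $w_{\{i\}}$. Then $w^k\in P_k$. Since $w_*\in P_k$, each correction has norm at most $\sqrt h\,\|w-w_*\|$. Thus $\|w^k-w_*\|\le(1+\sqrt{mh})\|w-w_*\|\le2m\|w-w_*\|$, which gives (2.1). □

We next bound the iterates. The reference point $x^*\in\mathbb R^n$ is arbitrary, so that inconsistent data are covered. Put

$$\eta=\Big(\sum_i\operatorname{dist}(x^*,C_i)^2\Big)^{1/2},\qquad R_k=\|x^0-x^*\|+\sum_{j=1}^k\|\beta_jv^j\|+2k\eta,\tag{2.5}$$

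and $E_k=(\|x^k-x^*\|^2+\|\mu^k\|^2)^{1/2}$. Note that $\eta=0$ when $x^*\in C$.

**Lemma 2.1.** *For all $\sigma\ge0$ and $k\ge1$,*

$$\sqrt{E_k^2+\|u^k\|^2+\sigma^2}\le\Big(1+\frac{\sqrt2}{4k^2}\Big)\Big(\sqrt{E_{k-1}^2+\sigma^2}+\|\beta_kv^k\|+2\eta\Big).\tag{2.6}$$

*In particular, $E_k^2+\sum_{j\le k}\|u^j\|^2\le4R_k^2$.*

*Proof.* Let $\xi\in W$ have components $\xi_{\{i\}}=P_{C_i}x^*-x^*$ and no others, where $P_{C_i}$ is the metric projection. Then $\|\xi\|=\eta$. Let $\theta$ be $\mu^{k-1}+\xi$ with its root component replaced by $x^*-\tilde x^k$. Since $\tilde x^k+S_i(\theta-\mu^{k-1})=P_{C_i}x^*$, we have $\theta\in P_k$. Hence $\langle w_*,w_*-\theta\rangle\le0$ and $\|w_*\|\le\|\theta\|$.

Define $F\ge0$ and $\Psi\ge0$ by

$$F^2=\|\tilde x^k-x^*\|^2+\|\mu^{k-1}\|^2+\sigma^2,$$

$$\Psi(w)^2=\|\tilde x^k+w_I-x^*\|^2+\sum_{B\ne I}\|w_B\|^2+\|w-\mu^{k-1}\|^2+\sigma^2.$$

Expanding the squares gives

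$$\Psi(w)^2=F^2+2\langle w,w-\theta\rangle+2\langle w,\xi\rangle.$$

Since $\xi_I=0$, it follows that $\Psi(w_*)^2\le F^2+2\eta\Psi(w_*)$, and so $\Psi(w_*)\le F+2\eta$. The function $\Psi$ is $\sqrt2$-Lipschitz, and $\|w_*\|\le\|\theta\|\le F+\eta$. By (2.1),

$$\Psi(w^k)\le\Big(1+\frac{\sqrt2}{4k^2}\Big)(F+2\eta).$$

Here $\Psi(w^k)$ is the left side of (2.6), and $F\le\sqrt{E_{k-1}^2+\sigma^2}+\|\beta_kv^k\|$. This proves (2.6).

For the last claim, apply (2.6) inductively with $\sigma^2=\sum_{j<k}\|u^j\|^2$. The product of the factors is at most $\exp(\sqrt2\,\pi^2/24)<2$. □

The next estimate uses only the computable quantity

$$\rho_k=\max\Big\{\Big(\sum_{j\le k}\|u^j\|^2\Big)^{1/2},\ \max_{j\le k}\|\mu^j\|\Big\}.$$

Its proof does not use the existence of zeros of the $g_i$. It needs only that $s_i(y_i^j)\neq0$ whenever $g_i(y_i^j)>0$, so that the iterations are defined.

**Lemma 2.2.** *If $f$ is a proximity function with smoothness bound $\Omega$, then*

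$$f(z^k)\le3k\,\Omega(16h\rho_k^2/k^3).$$

*Proof.* Put $t_k=k(k+1)/2$. Then $t_k(1-\alpha_k)=t_{k-1}$, $t_k\alpha_k=k$ and $t_k\alpha_k^2\le2$. Since $\tilde x^k+S_iu^k\in H_i(y_i^k)$, Lemma 1.1 gives

$$t_kf_i(z_i^k)\le t_{k-1}f_i(z_i^{k-1})+t_k\,\omega_i(\alpha_kS_iu^k).\tag{2.7}$$

Sum over the constraints and the iterations. Proposition 1.1, (1.5) and Jensen's inequality yield

$$\sum_if_i(z_i^k)\le\sum_{j=1}^k\frac{t_j}{t_k}\Omega(h\alpha_j^2\|u^j\|^2)\le\sum_{j=1}^k\Omega\Big(\frac{2h\|u^j\|^2}{t_k}\Big)\le k\,\Omega\Big(\frac{4h\rho_k^2}{k^3}\Big).\tag{2.8}$$

It remains to pass from the points $z_i^k$ to $z^k$. By Step 3, $\tilde x^j+S_iu^j=x^j+S_i(\mu^j-\mu^{j-1})$. Therefore $z^k=t_k^{-1}\sum_{j\le k}jx^j$ and $z_i^k=z^k+S_i\bar u^k$, where

$$\bar u^k=\frac1{t_k}\sum_{j=1}^kj(\mu^j-\mu^{j-1})=\frac1{t_k}\Big(k\mu^k-\sum_{j<k}\mu^j\Big),\qquad\|\bar u^k\|\le\frac{4\rho_k}{k}.\tag{2.9}$$

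Because $f_i\ge0$, we have $f_i(y-d)\le2f_i(y)+\omega_i(d)$ for all $y$ and $d$. Take $y=z_i^k$ and $d=S_i\bar u^k$. By Proposition 1.1, (2.8) and (2.9),

$$f(z^k)\le2k\,\Omega(4h\rho_k^2/k^3)+\Omega(16h\rho_k^2/k^2).$$

By (1.5), the last term is at most $k\,\Omega(16h\rho_k^2/k^3)$. □

We can now prove the main theorem.

**Theorem 2.2.** *Let $g_1,\dots,g_m$ be nonnegative convex functions on $\mathbb R^n$ with nonempty zero sets. Run NBSP with any starting point and any perturbations.*

*(i) Iteration $k$ uses one value and one subgradient of each $g_i$, $O(mnh^4\log(mk))$ further operations, and $O(mn)$ memory.*

*(ii) Let $x^*\in\mathbb R^n$, and define $R_k$ by (2.5). Then $\|z^k-x^*\|\le2R_k$, and every proximity function $f$ with a smoothness bound $\Omega$ satisfies*

$$f(z^k)\le3k\,\Omega\Big(\frac{64hR_k^2}{k^3}\Big)\qquad(k\ge1).\tag{2.10}$$

*(iii) Suppose $C\ne\emptyset$ and $R=\operatorname{dist}(x^0,C)+\sum_k\|\beta_kv^k\|<\infty$. Then $z^k$ converges to a point of $C$. Moreover, (1.4) holds with this $R$ for every proximity function satisfying (1.3).*

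*Proof.* Part (i) follows from Theorem 2.1, since the remaining steps cost $O(mnh)$.

Lemma 2.1 gives $\rho_k\le2R_k$, and $\|x^j-x^*\|\le2R_k$ for $j\le k$. Part (ii) follows from Lemma 2.2 and the fact that $z^k$ is an average of these $x^j$. Taking $x^*=P_Cx^0$ and $\Omega(r)=Lr^{q/2}$ gives the rate in (iii).

We prove convergence without assuming a smoothness bound. By Lemma 2.1, all the points $y_i^k$ and $y_i^k\pm\alpha_kS_iu^k$ lie in one ball. On this ball the $g_i$ have a common Lipschitz constant $G$. By Lemma 1.1, inequality (2.7) holds for $f_i=g_i$ with $\omega_i(d)$ replaced by $2G\|d\|$. Hence

$$g_i(z_i^k)\le\frac{2G\sqrt h}{t_k}\sum_{j\le k}j\|u^j\|\le\frac{4G\sqrt h\,\rho_k}{\sqrt k}\longrightarrow0.$$

Also $z_i^k-z^k\to0$ by (2.9). So every cluster point of the bounded sequence $z^k$ lies in $C$.

We finish with a standard argument for averages [17]. Let $x^*$ and $x^{**}$ be two cluster points. By (2.6) with $\sigma=\eta=0$, the sequence $E_k$ converges for each of these two reference points. Subtracting the squares shows that $\langle x^k,x^*-x^{**}\rangle$ converges. Its weighted averages $\langle z^k,x^*-x^{**}\rangle$ then converge too. Passing to the two subsequences gives $\|x^*-x^{**}\|^2=0$. □

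**Remark 2.1.** One may take $\psi_j=0$ for all $j\ne i$. Thus, under the assumptions of (iii), a constraint with a $\nu$-Hölder gradient satisfies $g_i(z^k)=O(k^{-(1+3\nu)/2})$, however rough the other constraints are.

## 3. APPLICATIONS AND LOWER BOUNDS

### 3.1. Image reconstruction and constrained minimization

The following setting includes the block least-squares functions used for tomography in [1]. It also includes linear inequalities, split feasibility problems, and distances to arbitrary closed convex sets.

**Corollary 3.1.** *Let each $g_i$ be a positive multiple of $\operatorname{dist}(A_ix,Q_i)$ or of its square, where $A_i$ is a matrix and $Q_i$ is closed and convex. Under the assumptions of Theorem 2.2(iii), for all $k\geq 1$ and all weights $\gamma_i\ge0$,*

$$\sum_i\gamma_i\operatorname{dist}(A_iz^k,Q_i)^2\le\frac{384\,hR^2}{k^2}\Big\|\sum_i\gamma_iA_i^TA_i\Big\|.\tag{3.1}$$

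*Proof.* The left side is a proximity function evaluated at $z^k$. The gradient of $\operatorname{dist}(\cdot,Q_i)^2$ is $2$-Lipschitz, so $\omega_i(d)\le2\gamma_i\|A_id\|^2$. Apply (1.4) with $q=2$. □

If the data are inconsistent but each $C_i$ is nonempty, take $x^*$ to be the true image in Theorem 2.2(ii). Then (3.1) holds with $R_k$ in place of $R$, and the noise contribution to the bound on $\|z^k-x^*\|$ grows only linearly in $k$.

Superiorization does not by itself guarantee a minimum of the objective. Given a few a priori bounds, NBSP approximates the constrained minimum, and no constraint qualification is needed.

**Corollary 3.2.** *Let a convex function $\phi:\mathbb R^n\to\mathbb R$ attain its minimum $\phi^*$ over $C$ at $x^*$. Suppose numbers $R\ge\|x^0-x^*\|$ and $\tau_-\le\phi^*\le\tau_+$ are known. Then $J+1$ unperturbed runs of at most $k$ iterations produce a point $z$ and a level*

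$$\tau\le\phi^*+2^{-J}(\tau_+-\tau_-)$$

*with the following property. Every proximity function $f$ of (1.1) enlarged by $g_0=\max\{\phi-\tau,0\}$, with smoothness bound $\Omega$, satisfies $f(z)\le3k\,\Omega(64hR^2/k^3)$. Here $h$ is computed for $m+1$ constraints.*

*Proof.* For a trial level $\tau$, run NBSP on the enlarged system. Reject $\tau$ if a zero subgradient of $g_0$ is met where $g_0>0$, or if $\rho_k>2R$. Otherwise accept it. By Lemma 2.1, every $\tau\ge\phi^*$ is accepted. Run the level $\tau_+$ first, and then bisect $J$ times. The upper endpoint is always accepted, and the lower endpoint never exceeds $\phi^*$. Apply Lemma 2.2 to the run at the final upper endpoint. □

For example, let $\phi$ be $G$-Lipschitz, as total variation is, and let the constraints be as in Corollary 3.1. Then the same point $z$ satisfies both (3.1) and $\phi(z)\le\tau+48GR\sqrt{h/k}$.

### 3.2. Lower bounds

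A *linear-span method* is one whose query points and output lie in $x^0$ plus the span of the subgradients already obtained. Unperturbed NBSP is such a method. The next result adapts the classical construction of Nemirovski and Yudin [13]. It shows that knowing the minimum value to be zero does not permit a better rate.

**Proposition 3.1.** *For every $q\in[1,2]$ and $k\ge1$, there is a consistent system for which $f=\sum_ig_i$ satisfies (1.3) and the following holds. Every linear-span method that starts at $0$ and evaluates each $g_i$ at most $k$ times returns a point $z$ with*

$$f(z)\ge\frac3{32}\,\frac{L\operatorname{dist}(0,C)^q}{(k+1)^{3q/2-1}}.$$

*Proof.* Let $n=k+1$, $b_j=2-j/n$ and $M(y)=\max\{0,\max_j(b_j-y_j)\}$. Take $g_i=0$ for $i\ge2$, and

$$g_1(x)=\min_y\{M(y)+n\|x-y\|^2\}.$$

Then $C=\{x:x\ge b\}$ and $\operatorname{dist}(0,C)\le2\sqrt n$. The function $g_1$ is $1$-Lipschitz, has a $2n$-Lipschitz gradient, and satisfies $g_1\ge M-1/(4n)$. Thus $\omega_1(d)\le\min\{2\|d\|,2n\|d\|^2\}$, and (1.3) holds with $L=2n^{q-1}$.

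The minimizer $y$ satisfies $\nabla g_1(x)=2n(x-y)\in\partial M(y)$, so $0\le y_j-x_j\le1/(2n)$. Suppose $x_j=0$ for all $j>t$. Then $b_j-y_j<b_{t+1}-y_{t+1}$ for $j\ge t+2$, so $\nabla g_1(x)$ is supported in the first $t+1$ coordinates. By induction, $z_n=0$, and therefore $f(z)\ge3/4$. Finally, $L\operatorname{dist}(0,C)^q\le8n^{3q/2-1}$. □

We now compare NBSP with the block ACSP method of [1], taken without perturbations or an additional constraint set. Divide the $m=p\ell$ constraints into $p$ consecutive blocks of size $\ell$. Block $j$ applies its $\ell$ subgradient projections successively to $x$. Let $x-v$ be the resulting point and $D$ the sum of the squared step lengths. With a fixed $\lambda\in(0,1)$, set

$$T_jx=x-2\lambda u,\qquad u=\frac{\|v\|^2+D}{2\|v\|^2}\,v,$$

where $u=0$ if $v=0$. One sweep is $U=T_p\cdots T_1$, and the case $p=1$ is ACSP.

**Proposition 3.2.** *Let $g_i=\operatorname{dist}(\cdot,C_i)$ and $C\neq\emptyset$, and assume $\operatorname{dist}(x,C)\le\kappa\max_ig_i(x)$ for all $x$. Then*

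$$\operatorname{dist}(Ux,C)^2\le\Big(1-\frac{4\lambda(1-\lambda)}{\kappa^2(4p+\ell)}\Big)\operatorname{dist}(x,C)^2.$$

*Conversely, there is a constant $c_\lambda$ with the following property. Whenever $p+\ell>c_\lambda$, there are subspaces $C_i$ with $C=\{0\}$ and $\kappa=2$, and a point $x\ne0$, such that*

$$\|U^kx\|^2\ge\Big(1-\frac{c_\lambda}{p+\ell}\Big)^k\|x\|^2\qquad\text{for all }k.$$

*Proof.* The upper bound follows the usual argument; compare [3]. For $z\in C$ we have $\|x-v-z\|^2\le\|x-z\|^2-D$. This gives $\langle u,x-z\rangle\ge\|u\|^2\ge D$, and hence

$$\|T_jx-z\|^2\le\|x-z\|^2-4\lambda(1-\lambda)\|u\|^2.\tag{3.2}$$

For subspaces, (3.2) is an equality. Let $u_j$ be the vector $u$ of block $j$ during a sweep from $x$. If $i$ belongs to block $j$, following the sweep until it reaches $C_i$ shows that

$$g_i(x)\le2\sum_{j'<j}\|u_{j'}\|+\sqrt\ell\,\|u_j\|\le\sqrt{4p+\ell}\,\Big(\sum_{j'=1}^p\|u_{j'}\|^2\Big)^{1/2}.$$

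Summing (3.2) over the blocks, with $z=P_Cx$, proves the first claim.

For the converse, suppose first that $\ell\ge p$, so that $\ell$ is large. Identify $\mathbb R^4$ with $\mathbb C^2$. Put $a=(1+\ell^{-1/2})/2$ and

$$e_r=\big(\sqrt{1-a}\,e^{-2\pi\mathrm ir/\ell},\ \sqrt a\,e^{2\pi\mathrm ir/\ell}\big).$$

Let the first block consist of $\mathbb Ce_1,\dots,\mathbb Ce_\ell$, and let all other sets equal $\mathbb Ce_\ell=\mathbb Ce_0$. For $\ell\ge4$, the average over $r$ of $|\langle y,e_r\rangle_{\mathbb C}|^2$ is $(1-a)|y_1|^2+a|y_2|^2\le\frac34\|y\|^2$. So $\kappa=2$ is valid.

The projections of the first block multiply each $x\in\mathbb Ce_0$ by

$$\zeta=\big(\cos(2\pi/\ell)-\mathrm i\,\ell^{-1/2}\sin(2\pi/\ell)\big)^\ell.$$

Here $1-|\zeta|^2=O(1/\ell)$ and $|1-\zeta|\sim2\pi\ell^{-1/2}$. Since $v=(1-\zeta)x$ and $D=(1-|\zeta|^2)\|x\|^2$, we get $\|u\|^2=O(1/\ell)\|x\|^2$. Moreover, $Ux=T_1x\in\mathbb Ce_0$. Equality in (3.2) now gives the claim.

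Suppose next that $p>\ell$. In $\mathbb R^2$, let block $j$ consist of $\ell$ copies of the line at angle $j\pi/p$. The average squared distance from $y$ to these lines is $\|y\|^2/2$, so again $\kappa=2$ is valid. Let $\Theta$ be the rotation by $\pi/p$ and $\Lambda=\operatorname{diag}(1,1-2\lambda)$. Then $T_j=\Theta^j\Lambda\Theta^{-j}$ and $U=-(\Lambda\Theta^{-1})^p$. The characteristic polynomial of $\Lambda\Theta^{-1}$ is

$$t^2-(2-2\lambda)\cos(\pi/p)\,t+1-2\lambda.$$

Its limit as $p\to\infty$ has the simple root $1$. So for large $p$ it has a real root $1-O_\lambda(p^{-2})$. Take $x$ to be a corresponding eigenvector. □

For fixed $\lambda$ and $\kappa=2$, the worst-case number of sweeps needed to halve the error is therefore of order $p+\ell$. This is of order $m$ for ACSP and $\sqrt m$ for the best block size, in line with the advantage of blocks observed in [1]. Under the same regularity assumption, apply (3.1) with one nonzero weight. It shows that unperturbed NBSP halves $\operatorname{dist}(\cdot,C)$ in $\lceil40\kappa\sqrt h\rceil$ iterations, each with one projection onto each set.

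## 4. CONCLUSION

Nesting block line searches along a binary tree gives a subgradient projection method with iterations of nearly linear cost. On consistent systems it attains the rate (1.4) for all proximity functions satisfying (1.3) at once, and it keeps this rate under every summable perturbation. Among linear-span methods, the rate is optimal up to a logarithmic factor.

The method stores $O(mn)$ numbers, and the logarithmic factors in its operation count are large. We have not tested it numerically. We also leave open whether the factor $h$ in (2.10) can be removed, and whether the termwise smoothness bound can be replaced by the modulus of $f$ itself, at comparable cost.
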